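\documentclass[a4paper,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}

\begin{document}

\title{Codes attaining the entanglement-assisted Singleton bound
on the MDS--EAQ segment:\\ structure, alphabets and projective planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For entanglement-assisted quantum codes of length $n$ and distance $d$
with $d-1>n/2$, the Singleton bound of Grassl, Huber and Winter contains
a segment joining a teleportation point (MDS) to a fully quantum point
(EAQ). We prove a structure theorem for the exact, finite-dimensional
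codes on this segment, without assuming additivity, isometric encoding
or maximal entanglement. Put $m=n-d+1$. The code dimension must be
$(qb)^{m/2}$ for a divisor $b$ of the alphabet size $q$, and the
transmitted state is a uniform mixture over product subspaces, of local
dimension $b$, that tile any $m$ letters. Provided $(qb)^{m/2}$ is an
integer, the code exists if and only if there are such a tiling and a
$b$-ary code at the EAQ point. In particular, no interior point of the
segment is attained for prime $q$. We then show that at the MDS point,
tilings of nearly maximal length are classical MDS codes when $m=2$ or
$q\geq10m^4$. Consequently, for $q\geq4$ a $[\![q+1,1,q;1]\!]_q$ code
exists if and only if there is a projective plane of order $q$. For
prime powers $q\geq10m^4$ with $q^m$ a square, the MDS point is attained
if and only if there is a classical MDS code of the same length,
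distance and alphabet size.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper is about entanglement-assisted quantum
error-correcting codes (EAQECC) \cite{BDH} that survive the loss of more
than half of their letters. We use the general model of \cite{GHW}.
Alice and Bob share a pure state, of which Bob holds the part $B$. Alice
receives a $K$-dimensional message, maximally entangled with a reference
$R$. She applies an isometry to the message and her part of the shared
state. Its outputs are the $q$-dimensional letters $X=X_1\ldots X_n$, a
system $A$ that she keeps, and a system $F$ that she discards. Write
\[
  t=d-1,\qquad m=n-d+1\geq1 .
\]
Throughout, $I$ and $J$ are complementary subsets of $[n]$ of sizes $m$
and $t$. For every $I$, Bob has to restore the message perfectly from
$X_IB$, and to leave $A$ in a fixed pure state with a system of his own.
The net entanglement consumed is $\ell=S(B)-S(A)$. Logarithms are
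binary, all systems are finite-dimensional, and $[\![n,k,d;c]\!]_q$
stands for $K=q^k$ and $\ell=c\log q$.

We also allow hybrid codes, whose encoder depends on a uniformly
distributed classical message $C\in[N]$ that Bob must recover as well.
An EAQECC has $N=1$. Entanglement may be borrowed and returned, but
communication may not.

Assume $d-1>n/2$, that is, $t>m$. Here no-cloning excludes unassisted
quantum codes, and the Singleton bound originally proposed for assisted
codes fails \cite{Grassl}. One of the inequalities that replace it is
\begin{equation}\label{eq:bound}
  \frac{\log (NK^2)}{m}-\log q\ \leq\ \frac{\ell-\log K}{t-m}.
\end{equation}
This is due to Grassl, Huber and Winter \cite{GHW} for $N=1$, and to
Mamindlapally and Winter \cite{MW} in general. We call a code
\emph{extremal} if it satisfies \eqref{eq:bound} with equality. For
$N=1$ such codes lie on the segment between the points
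\[
  \text{MDS: } k=c=\tfrac m2,\qquad \text{EAQ: } k=m,\ c=t.
\]
The first is attained by teleporting through a classical maximum
distance separable (MDS) code.

The first three open problems of \cite{GHW} ask whether this segment is
attainable, what the codes attaining the bounds look like, and which
alphabet sizes they need. The attainability of the corresponding hybrid
segment is left open in \cite{MW}. In the background is a question of
Huber and Grassl \cite{HG}: is every quantum MDS code related to a
classical one? Bounds for linear stabilizer codes are studied in
\cite{LEGL,BWK}, but for general codes one cannot presume an underlying
classical object. Indeed, entangled analogues of orthogonal Latin
squares exist in order six, where the classical ones do not
\cite{Rather}.

We show that on this segment the equality conditions of the entropic
proof force a combinatorial structure. Every extremal code determines a
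factorization $q=ab$, a non-commutative version of an $a$-ary MDS code,
which we call a tiling, and a $b$-ary code at the EAQ point. For EAQECC,
and on the hybrid segment of \cite{MW}, these data also suffice to
build an extremal code. Attainability thus depends on the arithmetic of
$q$ and not only on its size. For example, a $[\![9,2,7;3]\!]_q$ code
can exist only if $q$ is a cube.

Tilings need not be classical. We prove, however, that those of rank one
and nearly maximal length are, if $m=2$ or $q\geq10m^4$. This makes
existence problems for quantum codes equivalent to classical ones,
among them the existence of finite projective planes.

Section~\ref{sec:equality} derives the equality conditions of
\eqref{eq:bound}, and Section~\ref{sec:structure} turns them into the
structure theorem. Section~\ref{sec:constructions} gives the matching
constructions. Section~\ref{sec:alphabet} treats alphabet size and
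length, and Section~\ref{sec:disc} lists what remains open.

\section{Equality in the entropic proof}\label{sec:equality}
We first re-derive \eqref{eq:bound} along the lines of \cite{GHW,MW},
keeping track of the terms that are dropped. As in \cite{MW}, the
discarded system is replaced by a classical variable. We write $\pi$ for
a maximally mixed state, and $E=CRB$.

A \emph{resolution} of a code is a finite random variable $V$ that
determines $C$, together with pure states $\psi_v$ on $RAXB$, such that
for all complementary $I$ and $J$:
\begin{enumerate}
\item[(R1)] the average state on $EX_I$ is the one produced by the
encoder;
\item[(R2)] $\psi_v^{RAX_J}=\pi^R\ox\varphi^A\ox\psi_v^{X_J}$, where
$\varphi^A$ is the marginal of the final entangled state.
\end{enumerate}
Perfect decoding decouples $RA$ from $FX_J$. Hence we get a resolution
by measuring $F$ in an orthonormal basis and letting $V$ consist of $C$
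and the outcome. Note that $R$ and $B$ may be correlated in $\psi_v$,
as they are after a teleportation measurement.

Let $s_j$ be the average of $S(X_T|V)$ over all sets $T$ of size $j$.

\begin{lemma}\label{lem:equality}
Let $t>m$. Every code satisfies \eqref{eq:bound}. For every resolution
of an extremal code,
\begin{align}
  &\ell-\log K=s_t-s_m,\quad
    \log(NK^2)=m\log q+s_n-s_t,\label{eq:E0}\\
  &I(B:X_IV)=0,\label{eq:E1}\\
  &S(X_I)=m\log q,\label{eq:E2}\\
  &I(AV:X_I|E)=0,\label{eq:E3}\\
  &I(X_i:X_j|X_TV)=0,\label{eq:E4}
\end{align}
for all $I$, all $T$ with $|T|\geq m$, and all distinct $i,j\notin T$.
\end{lemma}

\begin{IEEEproof}
By purity and (R2), $S(BX_I|V)=\log K+S(A)+S(X_J|V)$. Equivalently,
\begin{equation}\label{eq:first}
  \ell-\log K=S(X_J|V)-S(X_I|V)+I(B:X_IV).
\end{equation}
Next, data processing and $I(CR:B)=0$ give
\begin{align}
 \log(NK^2)&\leq I(CR:X_I|B)\leq I(E:X_I)\notag\\
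  &=I(EAV:X_I)-I(AV:X_I|E)\notag\\
  &=S(X_I)+S(X_I|X_JV)-I(AV:X_I|E),\label{eq:second}
\end{align}
where the last line uses the purity of $\psi_v$. The increments
$s_{j+1}-s_j$ are non-increasing, because the difference of two
consecutive ones is an average of conditional mutual informations as in
\eqref{eq:E4}. Averaging \eqref{eq:first} and \eqref{eq:second} over $I$
therefore yields
\[
  \frac{\log(NK^2)}m-\log q\leq\frac{s_n-s_t}{m}
  \leq\frac{s_t-s_m}{t-m}\leq\frac{\ell-\log K}{t-m}.
\]
Equality in the outer two inequalities gives
\eqref{eq:E0}--\eqref{eq:E3}. Equality in the middle one means that the
increments agree for $m\leq j<n$, which is \eqref{eq:E4}.
\end{IEEEproof}

\section{Structure of extremal codes}\label{sec:structure}

\begin{definition}
An \emph{$(n,m)$-tiling of rank $b$ in dimension $q$} is a finite set $W$
of \emph{words}, together with rank-$b$ projectors $P_{w,i}$ on
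$\mathbb C^q$ for $w\in W$ and $i\in[n]$, such that
\begin{equation}\label{eq:tiling}
  \sum_{w\in W}P_{w,I}=\1\quad\text{whenever } |I|=m .
\end{equation}
Here $P_{w,T}=\bigotimes_{i\in T}P_{w,i}$. The tiling is
\emph{classical} if at each position any two of the projectors are
equal or orthogonal.
\end{definition}

Taking the trace gives $|W|=(q/b)^m$, so $a=q/b$ is an integer.
Projectors that sum to the identity are mutually orthogonal, so two
distinct words are non-orthogonal in at most $m-1$ positions. A
classical tiling is thus an MDS code $(n,a^m,d)_a$, not necessarily
linear, whose symbols label orthogonal subspaces.

We use the following theorem of Hayden, Jozsa, Petz and Winter
\cite{HJPW}. If $I(P:Q|Y)_\rho=0$, then
$Y=\bigoplus_zY_z'\ox Y_z''$ and
\begin{equation}\label{eq:markov}
  \rho^{PYQ}=\bigoplus_zp_z\,\sigma_z^{PY_z'}\ox\omega_z^{Y_z''Q}.
\end{equation}
In particular, measuring $z$ on $Y$ leaves $\rho$ invariant, and $P$ and
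$Q$ are uncorrelated given the outcome.

The next lemma is where $n>2m$ removes all entanglement between the
letters. Its first step is a form of the double Markovity argument of
classical information theory \cite{CK}; see \cite{HZ} for quantum
versions.

\begin{lemma}\label{lem:product}
Let $n>2m$, and let $\rho$ be a state on $X$ with $I(X_i:X_j|X_T)=0$ for
all $|T|\geq m$ and all distinct $i,j\notin T$. Then
$\rho=\sum_up_u\rho_u$, where each $\rho_u$ is a product state of the $n$
letters and, on every set of $m$ letters, the $\rho_u$ have mutually
orthogonal supports.
\end{lemma}

\begin{IEEEproof}
Call a convex decomposition \emph{legible} if it has the stated
orthogonality property. It then has at most $q^m$ terms, and
$S(X_T)=H(p)+\sum_up_uS(X_T)_{\rho_u}$ for $|T|\geq m$. Hence each of its
terms again satisfies the hypothesis. Decomposing a term legibly keeps
the whole decomposition legible. So it is enough to find a legible
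decomposition with at least two terms when $\rho$ is not a product.

In that case some $X_i$ is correlated with the remaining letters. Choose
disjoint $m$-sets $I$ and $I'$ that avoid $i$. By the chain rule, $X_i$
is conditionally independent of the other letters given $X_I$, and also
given $X_{I'}$. Thus
\[
  I(X_i:X_I)=I(X_i:X_{[n]\setminus i})=I(X_i:X_{I'})>0 .
\]
Apply \eqref{eq:markov} with $P=X_i$, $Y=X_I$ and $Q$ the other letters.
We get $\rho=\sum_zp_z\rho_z$, where the label $Z$ can be read from
$X_I$, and
\[
  I(X_i:X_{I'})\leq I(X_i:X_{I'}Z)=I(X_i:Z)\leq I(X_i:X_I).
\]
Therefore $I(X_i:Z)>0$ and $I(X_i:Z|X_{I'})=0$. By \eqref{eq:markov}
again, there is a measurement on $X_{I'}$, with outcome $Z'$, given which
$X_i$ and $Z$ are uncorrelated. Conditioned on a pair $(z,z')$ of
positive probability, the state of $X_i$ equals $\rho_z^{X_i}$, and it
also depends on $z'$ alone. Merge those $z$ that have the same
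$\rho_z^{X_i}$. The resulting label $U$ is not constant, and it can be
read from $X_I$ as well as from $X_{I'}$.

It remains to show that $f(T)=S(U|X_T)\geq0$ vanishes for all
$|T|\geq m$. If $|T|\geq n-1$, then $T$ contains $I$ or $I'$, so
$f(T)=0$. If $m\leq|T|\leq n-2$ and $j,j'\notin T$ are distinct, then
\begin{multline*}
 f(T\cup j)+f(T\cup j')-f(T)-f(T\cup\{j,j'\})\\
 =I(X_j:X_{j'}|X_TU)-I(X_j:X_{j'}|X_T)\geq0 .
\end{multline*}
Downward induction on $|T|$ finishes the proof.
\end{IEEEproof}

Call a pure state $\chi$ on $AY_1\ldots Y_nB$, with all $Y_i$ of
dimension $b$, a \emph{$b$-ary split state} if
\begin{equation}\label{eq:split}
  \chi^{BY_I}=\chi^B\ox\pi,\qquad \chi^{AY_J}=\chi^A\ox\pi
\end{equation}
for all $|I|=m$ and $|J|=t$. We shall see in
Section~\ref{sec:constructions} that one exists exactly when the EAQ
point is attained over the alphabet size $b$.

\begin{theorem}[Structure theorem]\label{thm:structure}
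Let $d-1>n/2$. For every extremal code there is a factorization $q=ab$
into positive integers such that
\begin{equation}\label{eq:parameters}
  NK^2=a^mb^{2m},\qquad \ell=\log K+(t-m)\log b .
\end{equation}
The average state of the letters is
\begin{equation}\label{eq:state}
  \frac1{a^m}\sum_{w\in W}\ \bigotimes_{i=1}^n\frac{P_{w,i}}b
\end{equation}
for an $(n,m)$-tiling of rank $b$ in dimension $q$. Moreover, a $b$-ary
split state exists.
\end{theorem}

\begin{IEEEproof}
\emph{1) A resolution into product states.} Start with the resolution
obtained by measuring $F$. By \eqref{eq:E4}, Lemma~\ref{lem:product}
applies to each $\psi_v^X$. Refine the resolution by projecting $\psi_v$
onto the supports of the product terms. For any $J$, this measurement can
be carried out on $X_J$ alone, so (R1) and (R2) are preserved. The
average state of $X$ is unchanged too. We may thus assume that
$\psi_v^X=\bigotimes_i\rho_{v,i}$ for all $v$, and
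Lemma~\ref{lem:equality} applies to this resolution.

\emph{2) All $\rho_{v,i}$ have the same spectrum.} By \eqref{eq:E1} and
(R2), two complementary marginals of $\psi_v$ are
\[
  \varphi^B\ox\bigotimes_{i\in I}\rho_{v,i}
  \quad\text{and}\quad
  \pi^R\ox\varphi^A\ox\bigotimes_{j\in J}\rho_{v,j},
\]
where $\varphi^B$ is Bob's initial marginal. For $\alpha>0$, let
$\zeta_B$, $\zeta_{RA}$ and $\zeta_{v,i}$ be the traces of the
$\alpha$-th powers of $\varphi^B$, $\pi^R\ox\varphi^A$ and $\rho_{v,i}$.
Then
\[
  \zeta_B\prod_{i\in I}\zeta_{v,i}=\zeta_{RA}\prod_{j\in J}\zeta_{v,j}.
\]
Exchanging an element of $I$ with one of $J$ shows that $\zeta_{v,i}$
does not depend on $i$. So $\zeta_{v,i}^{\,t-m}=\zeta_B/\zeta_{RA}$,
which does not depend on $v$ either. As $\alpha$ is arbitrary, the
spectra agree. Let $b$ be the common rank and $\tau$ the common entropy.
Eq.~\eqref{eq:E0} becomes
\begin{equation}\label{eq:tau}
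  \ell-\log K=(t-m)\tau,\quad \log(NK^2)=m(\log q+\tau).
\end{equation}

\emph{3) A second Markov chain.} By the chain rule, \eqref{eq:E3} gives
$I(V:X_I|E)=0$ and $I(A:X_I|RB)_{\psi_v}=0$. As $\psi_v$ is pure, the
latter quantity equals $I(A:X_I|X_J)_{\psi_v}$. Together with (R2) this
shows
\begin{equation}\label{eq:AX}
  \psi_v^{AX}=\varphi^A\ox\bigotimes_i\rho_{v,i}.
\end{equation}
Hence $S(E|V)=S(A)+n\tau$, whereas $S(E)=\log(NK)+S(B)$. Using
\eqref{eq:tau} and \eqref{eq:E2},
\begin{equation}\label{eq:sameinfo}
  I(V:E)=m(\log q-\tau)=I(V:X_I).
\end{equation}
Since $I(V:X_I|E)=0$, it follows that $I(V:E|X_I)=0$.

\emph{4) The tiles.} Fix $I$ and apply \eqref{eq:markov} with $Y=X_I$.
For each $v$,
\[
  \psi_v^{X_IE}=\bigoplus_zp(z|v)\,\sigma_{z,v}^{Y_z'}\ox
  \omega_z^{Y_z''E}.
\]
By \eqref{eq:AX}, $X_I$ is uncorrelated with $AX_J$ in $\psi_v$. So some
channel on $E$ turns $\psi_v^{X_IE}$ into a pure state. Such a channel
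preserves the direct sum, and therefore only one value $z=z_I(v)$
occurs. The variable $Z=z_I(V)$ can be read from $X_I$, and it determines
$\psi_v^E=\omega_z^E$. With \eqref{eq:sameinfo},
\[
  H(Z)\geq I(Z:E)=I(V:E)=H(Z)+I(V:X_I|Z).
\]
Thus $\psi_v^{X_I}$ depends only on $z_I(v)$, and the $\omega_z^E$ are
mutually orthogonal. In particular $z_I(v)=z_I(v')$ if and only if
$\psi_v^E=\psi_{v'}^E$, a condition that does not involve $I$.

Let $W$ be the set of classes of this equivalence relation, with
probabilities $p_w$. We have shown that $\rho_{v,i}=\rho_{w,i}$ depends
only on the class, and that for each $I$ the states
$\bigotimes_{i\in I}\rho_{w,i}$ have mutually orthogonal supports. By
\eqref{eq:E2} their average is $\1/q^m$. So the support projectors
$P_{w,i}$ satisfy \eqref{eq:tiling}, and $\rho_{w,i}=P_{w,i}/b$ and
$p_w=(b/q)^m$. This proves \eqref{eq:state} and $b\mid q$. Also
$\tau=\log b$, so \eqref{eq:tau} is \eqref{eq:parameters}.

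Finally, take any $\psi_v$, restrict each letter to its support, and
regard $RA$ as one system. By \eqref{eq:E1} and (R2), this is a $b$-ary
split state.
\end{IEEEproof}

Non-classical tilings do occur, as a standard substitution shows
(cf.~\cite{ZFT}). Let $m\geq2$ and $q=g^2$ for a prime power $g\geq n$,
and take a Reed--Solomon code over $\mathbb F_q$ with evaluation points
in $\mathbb F_g$. In the words of the subcode over $\mathbb F_g$, and
only in these, rotate the first letter by a generic unitary of the span
of the subfield symbols. This leaves the sums in \eqref{eq:tiling}
unchanged.

\section{Optimal constructions}\label{sec:constructions}
We now reassemble the data of Theorem~\ref{thm:structure}. The first
step combines Harrow's coherent teleportation and dense coding
\cite{Harrow} with remote steering, as used in entanglement-assisted
zero-error communication \cite{CLMW}.

\begin{lemma}\label{lem:split}
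A $b$-ary split state yields a $b$-ary EAQECC of length $n$ and distance
$d$ with $K=b^m$ and $\ell=t\log b$.
\end{lemma}

\begin{IEEEproof}
Let $U_z$, $z\in(\mathbb Z_b^2)^n$, be the tensor products of Weyl
operators, and fix complementary sets $I_0$ and $J_0$. For
$u\in(\mathbb Z_b^2)^m$ put
\[
  \ket{\chi_u}=b^{-t}\sum_{z:\,z_{I_0}=u}\ket{z_{J_0}}\ox U_z^Y\ket\chi .
\]
The sum depolarizes $Y_{J_0}$, so by \eqref{eq:split} the marginal on
$YB$ is $\pi\ox\chi^B$ for every $u$. Alice and Bob share a purification
of this marginal, with Bob holding $YB$. They also share $m$ maximally
entangled pairs of rank $b$ for teleportation, and $n$ further such
pairs $\Phi^{XX'}$.

Alice performs the teleportation measurement on the message $\ket\xi$
coherently, with outcome register $\ket u$. Controlled on $u$, she turns
the shared purification into $\ket{\chi_u}$ by an isometry on her side.
Controlled on $z$, she then applies $U_z$ to $X$, which she sends. The
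state is now
\[
  b^{-n}\sum_z\ket z\ox U_{z_{I_0}}\ket\xi\ox U_z^Y\ket\chi
  \ox U_z^X\ket\Phi ,
\]
where Alice keeps $\ket z$ and $A$, and Bob holds the second factor.

Bob reads $z_I$ coherently from $X_IX'_I$. If $z\neq z'$ agree on $I$,
then $U_{z'}^\dagger U_z$ is a traceless operator on $Y_J$. By
\eqref{eq:split}, $\bra\chi O^A\ox U_{z'}^\dagger U_z\ket\chi=0$ for all
$O$. This says that $U_z\ket\chi$ and $U_{z'}\ket\chi$ have orthogonal
marginals on $YB$. So Bob can coherently copy all of $z$. He undoes the
three Weyl operators, the last one by acting on $X'$. He thereby
recovers $\ket\xi$, and the parties are left with
$b^{-n}\sum_z\ket z\ket z\ox\ket\chi$.

The initial entanglement is $S(B)_\chi+(2n+m)\log b$, and the final one
is $S(A)_\chi+2n\log b$. By \eqref{eq:split} and purity,
$S(B)_\chi+m\log b=S(A)_\chi+t\log b$. The difference is therefore
$t\log b$.
\end{IEEEproof}

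Conversely, Theorem~\ref{thm:structure} extracts a $b$-ary split state
from a $b$-ary code at the EAQ point. For $b=1$ both exist trivially.

The hybrid segment of \cite{MW} consists of the triples
\begin{equation}\label{eq:MW}
  (\log N,\log K,\ell)=\bigl(m(\log q-\tau),\,m\tau,\,t\tau\bigr)
\end{equation}
with $0\leq\tau\leq\log q$. All of them satisfy \eqref{eq:bound} with
equality.

\begin{theorem}[Existence of extremal codes]\label{thm:existence}
Let $d-1>n/2$, and let positive integers $N,K$ and a real $\ell$ satisfy
\eqref{eq:bound} with equality. Assume that $N=1$, or that \eqref{eq:MW}
holds. A code with these parameters exists if and only if
\begin{enumerate}
\item $NK^2=(qb)^m$ for a divisor $b$ of $q$,
\item there is an $(n,m)$-tiling of rank $b$ in dimension $q$, and
\item there is an $[\![n,m,d;d-1]\!]_b$ code.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Necessity is Theorem~\ref{thm:structure} with Lemma~\ref{lem:split}.
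For sufficiency, note that $K_1=K/b^m$ is an integer. Indeed, if $N=1$
then $K_1$ is rational with $K_1^2=a^m$, and under \eqref{eq:MW} we have
$K_1=1$. In both cases $NK_1^2=|W|$.

Alice teleports a $K_1$-dimensional factor of the message, and
identifies the pair of $C$ and her measurement outcome with a word
$w\in W$. She encodes the remaining factor with the $b$-ary code, and
embeds its $i$-th letter into the range of $P_{w,i}$. Bob measures
$\{P_{w,I}\}_w$, which reveals $w$ without disturbance. He inverts the
embeddings, decodes, and completes the teleportation. The net cost is
$\log K_1+t\log b=\log K+(t-m)\log b=\ell$.
\end{IEEEproof}

\begin{corollary}\label{cor:powers}
Let $d-1>n/2$. If $q$ is prime, no code attains an interior point of the
segment MDS--EAQ, or of the segment \eqref{eq:MW}.

Let $(k,c)$ be an integer point in the interior of the segment MDS--EAQ,
and $s=m/\gcd(m,2k)$. An $[\![n,k,d;c]\!]_q$ code can exist only if
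$q=g^s$ for an integer $g$. It does exist if $g$ is a prime power with
$g\geq2n-1$.
\end{corollary}

\begin{IEEEproof}
Interior points have $1<b<q$, which proves the first claim. For the
second, $b=q^{(2k-m)/m}$ is an integer, and this exponent has denominator
$s$ in lowest terms. So $q$ is an $s$-th power.

If $g\geq2n-1$ is a prime power, then $a$ and $b$ are powers of $g$, and
there are (extended) Reed--Solomon codes $(n,a^m,d)_a$ and
$(2n,b^n,n+1)_b$. The first gives a tiling. In the uniform superposition
of the words of the second, any $n$ letters are maximally mixed. Giving
$m$ letters to $A$ and $t$ letters to $B$ makes it a split state.
\end{IEEEproof}

The construction in the corollary is space-sharing, which was used for
entanglement-assisted classical codes in \cite{Yao}. The new content is
that no other construction, additive or not, reaches further values of
$K$.

\section{Alphabet size and classical codes}\label{sec:alphabet}
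We now study tilings with $n>m\geq2$ and $a\geq2$. The assumption $n>2m$
is not needed until Corollary~\ref{cor:planes}. Define the overlaps
\[
  g_i(y,w)=\tfrac1b\tr P_{y,i}P_{w,i}\in[0,1],\qquad
  g_T=\prod_{i\in T}g_i ,
\]
and the \emph{deficiency} $\eta=a-d$. Partial traces of
\eqref{eq:tiling} give
\begin{equation}\label{eq:frame}
  \sum_wP_{w,T}=a^{m-|T|}\1\qquad(|T|\leq m).
\end{equation}
For a word $y$ and a set $S$ of size $m-2$, there are $d+1$ positions
outside $S$, and so
\begin{equation}\label{eq:budget}
  \sum_{w\neq y}g_S(y,w)\Bigl(1-\sum_{j\notin S}g_j(y,w)\Bigr)=(a-1)\eta .
\end{equation}
Every term on the left is non-negative, because distinct words overlap
in at most $m-1$ positions. Hence $\eta\geq0$. For extremal codes with
$m\geq2$ and $b<q$ this says
\begin{equation}\label{eq:length}
  d\leq q/b ,
\end{equation}
as for classical MDS codes and for quantum Latin squares \cite{MV}.

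At the MDS point we have $b=1$ and $a=q$. There, a small deficiency
forces the tiling to be classical.

\begin{theorem}[Long tilings are classical]\label{thm:rigid}
Consider an $(n,m)$-tiling of rank one in dimension $q\geq2$, with
$n>m\geq2$, whose deficiency $\eta=q-d$ satisfies
$2\eta+\eta^{3/2}\leq q$. If $m\geq3$, assume also that $q\geq10m^4$ and
$\eta\leq q/(40m^2)$. Then the tiling is classical.
\end{theorem}

Write $P_{w,T}=\ket{w_T}\bra{w_T}$. Say that $w$ and $y$ are \emph{skew
on $T$} if $0<g_T(y,w)<1$. Call $T$ \emph{bad} for $y$ if some word is
skew to $y$ on $T$, and \emph{good} otherwise. If $T$ is good for $y$ and
$|T|\leq m$, then by \eqref{eq:frame} exactly $q^{m-|T|}$ words are
parallel to $y$ on $T$.

\begin{lemma}\label{lem:gap}
In a tiling of rank one, let $x$ and $y$ be skew on a set $T$ of size
$m-1$, and put $g=g_T(x,y)$. Then
\begin{align}
  \sum_{w:\,g_T(x,w)=0}g_T(y,w)&\geq\frac{d(1-g)}{m-1},\label{eq:mass}\\
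  d\gamma(1+\sqrt g)&\leq q,\label{eq:gap}
\end{align}
where $\gamma=1$ if $m=2$ and $\gamma=g$ if $m\geq3$.
\end{lemma}

\begin{IEEEproof}
For $w\neq x$, let $\lambda_w=\sum_{j\notin T}g_j(x,w)$, and let $o_w$
be the number of positions in $T$ where $w$ is orthogonal to $x$. Then
$\lambda_w\leq o_w\leq m-1$. Contract \eqref{eq:tiling} for $T\cup j$
with $\ket{x_j}$, and sum over the $d$ positions $j\notin T$:
\begin{equation}\label{eq:povm}
  \sum_{w\neq x}\lambda_wP_{w,T}=d(\1-P_{x,T}).
\end{equation}
The expectation value in $\ket{y_T}$ gives \eqref{eq:mass}.

Let $\Pi_1$ and $\Pi_{\geq2}$ be the spectral projectors of
$\sum_{i\in T}(\1-P_{x,i})$ for the eigenvalue $1$ and for the
eigenvalues $\geq2$. The terms of \eqref{eq:povm} with $o_w\geq2$ are
supported in the range of $\Pi_{\geq2}$, so their sum is at most
$d\,\Pi_{\geq2}$. Therefore
\begin{equation}\label{eq:one}
  \sum_{w:\,o_w=1}P_{w,T}\geq d\,\Pi_1 .
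\end{equation}
In the plane spanned by $\ket{x_T}$ and $\ket{y_T}$, let $\ket{x^\perp}$
and $\ket{y^\perp}$ be unit vectors orthogonal to $\ket{x_T}$ and
$\ket{y_T}$, respectively. With $g_i=g_i(x,y)$,
\[
  \bra{x^\perp}\Pi_1\ket{x^\perp}
  =\frac1{1-g}\sum_{i\in T}(1-g_i)\prod_{j\in T\setminus i}g_j\geq\gamma,
\]
since $\sum_i(1-g_i)\geq1-g$. Now compress $\sum_wP_{w,T}=q\1$ to this
plane. By \eqref{eq:one}, the words orthogonal to $x$ on $T$ contribute
at least $d\gamma\ket{x^\perp}\bra{x^\perp}$. Likewise those orthogonal
to $y$ contribute at least $d\gamma\ket{y^\perp}\bra{y^\perp}$, and those
orthogonal to both contribute nothing. As
$|\langle x^\perp|y^\perp\rangle|=\sqrt g$, the largest eigenvalue gives
\eqref{eq:gap}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
\emph{The case $m=2$.} The hypothesis implies $\eta<d$. By
\eqref{eq:gap}, every skew pair has overlap at most $g_0=\eta^2/d^2$.
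Suppose that $x$ and $y$ are skew at position $i$, with overlap $g$. Let
$\mu$ be the sum of $g_i(y,w)$ over all $w$ skew to $y$ there. The word
$x$ and all words contributing to \eqref{eq:mass} are among these, so
$\mu\geq g+d(1-g)$. On the other hand, each such $w$ contributes
$1-g_i(y,w)$ to \eqref{eq:budget}. Together,
\begin{equation}\label{eq:mu}
  d-(d-1)g_0\leq\mu\leq\frac{g_0}{1-g_0}\,(q-1)\eta .
\end{equation}
Since $g_0\geq g>0$, this gives $(d^2-\eta^2)^2<q^2\eta^3$. But
$d^2-\eta^2=q(q-2\eta)$, so $q-2\eta<\eta^{3/2}$, a contradiction.

Now let $m\geq3$. Then $d\geq0.99q$. Below, $S$ denotes a set of size
$m-2$, and its \emph{extensions} are the $d+1$ sets $S\cup j$.

\emph{1) For each $y$, at most a quarter of the $(m-1)$-sets are bad.}
By \eqref{eq:gap}, words that are skew on an $(m-1)$-set $T$ have
$g_T<2/3$. Sum \eqref{eq:budget} over all $S$. A word $w$ skew to $y$ on
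$T$ overlaps $y$ nowhere else, and it contributes at least
\[
  \sum_{i\in T}g_{T\setminus i}(1-g_i)\geq g_T(1-g_T)\geq g_T/3 .
\]
By \eqref{eq:mass}, each bad $T$ thus accounts for at least
$d/(9(m-1))$. The total is $\binom n{m-2}(q-1)\eta$, and
$\binom n{m-2}/\binom n{m-1}=\frac{m-1}{d+1}$. So the fraction of bad
sets is at most $9m^2q\eta/d^2<1/4$.

\emph{2) Bad sets $S$ have many good extensions on average.} If $S$ is
good for $y$, the $q^2$ words parallel to $y$ on $S$ form a
$(d+1,2)$-tiling on the other positions. It has deficiency $\eta$, so it
is classical. Hence all extensions of a good $S$ are good.

Fix $y$, and suppose that the family $\mathcal S$ of bad sets $S$ has
density $\sigma>0$. We count pairs of an $S\in\mathcal S$ and a good
extension of it. If $\sigma>1/2$, step~1 shows that there are at least
$|\mathcal S|(d+1)/2$ of them. If $\sigma\leq1/2$, consider the Johnson
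graph on $(m-2)$-sets, whose Laplacian has spectral gap $n$. At least
$n|\mathcal S|/2$ edges leave $\mathcal S$. The union of the two ends of
such an edge is a good extension, and each pair arises from at most
$m-2$ edges. In both cases, the members of $\mathcal S$ have on average
more than $d/(2m)$ good extensions.

\emph{3) Bad sets $S$ have few good extensions on average.} Now fix $S$,
bad for a word $y$, and let $Y$ be the set of words parallel to $y$ on
$S$. Then $S$ is bad for all of them. Give $W$ the probability
distribution $\omega(w)=g_S(y,w)/q^2$.

We first bound $\omega(W\setminus Y)$ from below. If $x$ is skew to $y$
on $S$, then \eqref{eq:tiling} gives
\begin{multline*}
  \sum_{w\neq x}g_S(y,w)\sum_{\substack{j<j'\\ j,j'\notin S}}
  g_j(x,w)g_{j'}(x,w)\\
  =\binom{d+1}2\bigl(1-g_S(x,y)\bigr).
\end{multline*}
A word $w$ that contributes overlaps $x$ twice outside $S$, so
$w_S\perp x_S$. Hence it is skew to $y$ on $S$, with
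$g_S(y,w)\leq1-g_S(x,y)$. Replacing $x$ by such a $w$ if necessary, we
may assume $g_S(x,y)\leq1/2$. The inner sum is at most $\binom{m-1}2$,
and so
\begin{equation}\label{eq:outside}
  \omega(W\setminus Y)\geq\frac{d^2}{2m^2q^2}.
\end{equation}

Whenever $S\cup j$ is good for some $y'\in Y$, call the set of the $q$
words parallel to $y'$ on $S\cup j$ a \emph{line} of direction $j$. Lines
are contained in $Y$. On the support of $\omega$, the indicator function
of this line is $g_j(y',\cdot)$. By \eqref{eq:frame}, every line has
probability $1/q$, and two lines of different directions are independent
events. Distinct lines of the same direction are disjoint. If there are
$\Lambda>0$ lines, the number of those containing a random word therefore
has mean $\Lambda/q$ and variance at most $\Lambda/q$. Chebyshev's
inequality gives $\omega(W\setminus Y)\leq q/\Lambda$.

Let $e=\Lambda q/|Y|$ be the average over $y'\in Y$ of the number of
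extensions of $S$ that are good for $y'$. Some word lies on at least $e$
lines, and these meet only in that word, so $|Y|\geq e(q-1)$. With
\eqref{eq:outside},
\[
  e^2\leq\frac{\Lambda q}{q-1}\leq\frac{2m^2q^4}{d^2(q-1)}
  \leq2.1\,m^2q<\Bigl(\frac d{2m}\Bigr)^2,
\]
where the last inequality uses $q\geq10m^4$. If $\Lambda=0$, then $e=0$.

\emph{4) Conclusion.} Suppose there are pairs $(y,S)$ with $S$ bad for
$y$, and average the number of good extensions over all of them. By
step~2 the result exceeds $d/(2m)$, and by step~3 it is smaller. So all
sets of size $m-2$ are good for all words.

We descend to single positions. Let $1\leq|U|<m-2$, and assume that all
sets of size $|U|+1$ are good for all words. Suppose that $x$ and $y$ are
skew on $U$, and take distinct $j,j'\notin U$. By \eqref{eq:frame} there
is a word $w$ with $g_{U\cup j}(y,w)\,g_{j'}(x,w)>0$. As $U\cup j$ is
good for $y$, this word is parallel to $y$ on $U$. But then it is skew to
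$x$ on $U\cup j'$, a contradiction. Hence single positions are good for
all words, which means that the tiling is classical.
\end{IEEEproof}

A set of $r$ mutually orthogonal quantum Latin squares of order $q$
\cite{MV} is an $(r+2,2)$-tiling of rank one in which two positions are
classical from the outset. Ball and Simoens \cite{BS} showed that such a
set is classical if $r\geq q-2$. Theorem~\ref{thm:rigid} extends this to
$r\geq q-(1-o(1))q^{2/3}$.

The facts about Latin squares and planes used next can be found in
\cite{Handbook}.

\begin{corollary}\label{cor:planes}
The following statements hold for arbitrary exact EAQECC, including
non-additive and catalytic ones.
\begin{enumerate}
\item For $q\geq4$, a $[\![q+1,1,q;1]\!]_q$ code exists if and only if
there is a projective plane of order $q$. In particular there is none
for $q=6,10,14$.
\item A $[\![5,1,4;1]\!]_q$ code does not exist for $q=2,3,6$. It exists
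for all other $q\geq2$, with the possible exception of $q=10$.
\item Let $d-1>n/2$, and let $q\geq10m^4$ be a prime power such that
$q^m$ is a square. Then an $[\![n,\frac m2,d;\frac m2]\!]_q$ code exists
if and only if there is a classical MDS code $(n,q^m,d)_q$, not
necessarily linear.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
All these codes are at the MDS point, with $n>2m$. By
Theorem~\ref{thm:existence}, each exists exactly when there is an
$(n,m)$-tiling of rank one in dimension $q$.

1) Here $m=2$ and $\eta=0$, so the tiling is classical. An MDS code
$(q+1,q^2,q)_q$ is a complete set of mutually orthogonal Latin squares,
which is equivalent to a projective plane of order $q$.

2) Three mutually orthogonal Latin squares exist for
$q\notin\{2,3,6,10\}$, and \eqref{eq:length} excludes $q=2,3$. For $q=6$
we have $d=4$ and $\eta=2$. The derivation of \eqref{eq:mu} used only
$\eta<d$, so a skew pair would give $13/4\leq\mu\leq10/3$. By
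\eqref{eq:frame}, however, $\mu$ is $q$ minus the number of words
parallel to $y$ at that position, and hence an integer. So the tiling
would be classical, but there are no orthogonal Latin squares of order
six.

3) A classical code gives a tiling, and classical codes exist if $m=1$
or $n\leq q+1$. Otherwise a tiling has $0\leq\eta\leq m-3$. Then
$\eta\leq m^2/4\leq q/(40m^2)$ and $2\eta+\eta^{3/2}\leq q$, so
Theorem~\ref{thm:rigid} applies.
\end{IEEEproof}

In the range of part 3), finding the longest code at the MDS point is
therefore the same problem as finding the longest classical MDS code.

\section{Discussion}\label{sec:disc}
For $d-1>n/2$, the codes on the segment MDS--EAQ occupy a discrete set
of points indexed by divisors of $q$. Their letters are in a fully
separable state, and their existence reduces to tilings and to codes at
the EAQ point. In the ranges of Theorem~\ref{thm:rigid}, a code at the
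MDS point transmits the words of a classical MDS code, which answers the
question of \cite{HG} affirmatively for these codes.

The results have several limits. At the EAQ point itself,
Theorem~\ref{thm:existence} is a tautology, and we only obtain the
reformulation in terms of split states. We have not treated the other
faces of the rate region, nor distances with $d-1\leq n/2$. Moreover, the
proofs use exact decoding and exact equality. They say nothing about
points strictly below the segment, and it would be interesting to know
how closely a code over a prime alphabet can approach it.

Two questions about tilings seem the most natural. First, is there a
tiling with parameters for which no classical MDS code exists? A
negative answer would remove the non-commutative object from
Theorem~\ref{thm:existence} altogether. Second, how far can the
restrictions $\eta\lesssim q^{2/3}$ and $q\geq10m^4$ be relaxed? The
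example in Section~\ref{sec:structure} shows that some restriction on the
deficiency is necessary.

\begin{thebibliography}{99}
\bibitem{BDH} T. A. Brun, I. Devetak and M.-H. Hsieh, ``Correcting
quantum errors with entanglement'', \emph{Science} {\bf 314}:436--439,
2006.

\bibitem{GHW} M. Grassl, F. Huber and A. Winter, ``Entropic proofs of
Singleton bounds for quantum error-correcting codes'', \emph{IEEE Trans.
Inf. Theory} {\bf 68}(6):3942--3950, 2022; arXiv:2010.07902.

\bibitem{Grassl} M. Grassl, ``Entanglement-assisted quantum communication
beating the quantum Singleton bound'', \emph{Phys. Rev. A}
{\bf 103}:L020601, 2021.

\bibitem{MW} M. Mamindlapally and A. Winter, ``Singleton bounds for
entanglement-assisted classical and quantum error correcting codes'',
arXiv:2202.02184, 2022.

\bibitem{HG} F. Huber and M. Grassl, ``Quantum codes of maximal distance
and highly entangled subspaces'', \emph{Quantum} {\bf 4}:284, 2020.

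\bibitem{LEGL} G. Luo, M. F. Ezerman, M. Grassl and S. Ling, ``How much
entanglement does a quantum code need?'', arXiv:2207.05647, 2022.

\bibitem{BWK} J.-H. Baek, B.-S. Won and J.-L. Kim, ``Validity and maximum
violation of the entanglement-assisted quantum Singleton bound for linear
stabilizer codes'', arXiv:2611.32126, 2026.

\bibitem{Rather} S. A. Rather, A. Burchardt, W. Bruzda,
G. Rajchel-Mieldzio\'c, A. Lakshminarayan and K. \.Zyczkowski,
``Thirty-six entangled officers of Euler: quantum solution to a
classically impossible problem'', \emph{Phys. Rev. Lett.}
{\bf 128}:080507, 2022.

\bibitem{HJPW} P. Hayden, R. Jozsa, D. Petz and A. Winter, ``Structure of
states which satisfy strong subadditivity of quantum entropy with
equality'', \emph{Commun. Math. Phys.} {\bf 246}:359--374, 2004.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory:
Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge
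University Press, 2011.

\bibitem{HZ} M. Hayashi and J. Zhao, ``Double Markovity for quantum
systems'', preprint, 2026.

\bibitem{ZFT} Y. Zang, P. Facchi and Z. Tian, ``Quantum combinatorial
designs and $k$-uniform states'', arXiv:2111.04055, 2021.

\bibitem{Harrow} A. W. Harrow, ``Coherent communication of classical
messages'', \emph{Phys. Rev. Lett.} {\bf 92}:097902, 2004.

\bibitem{CLMW} T. S. Cubitt, D. Leung, W. Matthews and A. Winter,
``Improving zero-error classical communication with entanglement'',
\emph{Phys. Rev. Lett.} {\bf 104}:230503, 2010.

\bibitem{Yao} Y. Yao, T. Prasad, M. Grassl, S. Jafar and H. Sun,
``Space-sharing and Singleton bounds for entanglement-assisted classical
coding'', arXiv:2603.08563, 2026.

\bibitem{MV} B. Musto and J. Vicary, ``Orthogonality for quantum Latin
isometry squares'', arXiv:1804.04042, 2018.

\bibitem{BS} S. Ball and R. Simoens, ``Large sets of mutually orthogonal
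quantum Latin squares'', arXiv:2607.12933, 2026.

\bibitem{Handbook} C. J. Colbourn and J. H. Dinitz (eds.), \emph{Handbook
of Combinatorial Designs}, 2nd ed., Chapman \& Hall/CRC, 2007.
\end{thebibliography}
\end{document}
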